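\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{theorem}{\textbf{Theorem}}
\newtheorem{lemma}{\textbf{Lemma}}
\newtheorem{remark}{\textbf{Remark}}
\newtheorem{example}{\textbf{Example}}
\newtheorem{assumption}{\textbf{Assumption}}
\newcommand*{\QEDA}{\hfill\ensuremath{\blacksquare}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}

\title{\LARGE \bf Necessary and Sufficient Communication Graphs for Globally Optimal Distributed Multi-Agent Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In networked multi-agent reinforcement learning (MARL), agents are coupled through a state graph, an observation graph and a reward graph. They see only their own rewards and exchange messages over a fourth directed graph. We determine which communication graphs allow them to learn a globally optimal distributed policy. Sublinear regret is achievable on all instances if and only if every coupling edge is reversed by a communication path. Under this one-way condition, a deterministic algorithm for $N$ agents has regret $\mathrm{poly}(N)\,\tilde O(\sqrt{MK})$ over $K$ episodes, where $M$ bounds the number of policy combinations that affect a single reward. Up to logarithms, the dependence on $M$ and $K$ is optimal even for a centralized learner. No strong connectivity and no lower bound on the coupling strengths is required. We also locate a second threshold. If observed agents can send messages to their observers, then tabular problems are learnable with regret polynomial in the horizon and the local space sizes if and only if, in addition, the two ends of every state edge communicate in both directions. Four graphs thus define a problem that is unlearnable, learnable at exponential cost, or learnable at polynomial cost, and reachability tests decide which.
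\end{abstract}

\section{Introduction}

Cooperative MARL seeks local policies that maximize the sum of the agents' rewards in an unknown environment. When each reward is private, the agents have to communicate while they learn. Two questions then come before the choice of an algorithm: (i) which communication links are needed to learn an optimal joint policy at all; and (ii) which are needed to learn it from polynomially many samples?

The first question is usually settled by assuming a connected network of two-way links, so that every reward can reach every agent \cite{kar,zhang18,tang}. Jing, Bai, George, Chakrabortty and Sharma \cite{jing,jingacc} showed that less can be enough. They distinguish state, observation and reward couplings, and derive from them a directed \emph{learning graph}, which carries each reward back to the agents that can affect it. The rewards that an agent receives form its local value function (LVF), whose gradient in that agent's parameters equals the gradient of the global value. Later work refines these dependency sets \cite{syed,le}. This leaves open whether the learning graph is a requirement of the problem or only of gradient methods. Moreover, the guarantee in \cite{jing} concerns stationary points. A global optimum can depend on the rewards of the whole network, including those of agents from which no message ever arrives.

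The second question has positive answers when information can be pooled. A central learner can exploit factored rewards \cite{jin,jamshidi} and factored dynamics \cite{osband}. Localized methods use two-way exchanges within neighborhoods to find approximately stationary policies \cite{qu}, or near-optimal ones under weak interactions and entropy regularization \cite{zhang23}. These results do not say what is lost when links have only one direction.

In this paper we answer both questions in the model of \cite{jing}, the second under one assumption on the observation graph. The main contributions are as follows.

(i). We prove that the learning graph is exactly the information flow needed for \emph{global} optimality. Sublinear regret is possible if and only if each of its edges is realized by a communication path (Theorem \ref{th main}).

(ii). Under this condition we attain the centralized rate $\sqrt{MK}$, up to logarithms and a polynomial in $N$ (Theorem \ref{th general}). Information travels against the couplings by messages, and along them by changes of policy. Done naively, this is expensive. Ignoring a coupling of strength $\epsilon$ costs $\epsilon K$, and sending a bit through it takes about $\epsilon^{-2}$ episodes, which balances at $K^{2/3}$. Our agents signal only with policies already known to be nearly optimal. A coupling that is too weak on these policies to carry a signal is also too weak to matter at the current accuracy.

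(iii). If state and observation edges also have forward communication, we obtain $\sqrt K$ regret on tabular problems with a constant that is polynomial in the number of agents, the horizon and the local space sizes, for bounded in-degree (Theorem \ref{th tabular}). Reward edges may remain one-way.

(iv). A single state edge whose source state cannot reach its target makes the constant exponential in the horizon (Theorem \ref{th lower}). State and reward couplings therefore need different communication.

Signalling through payoffs is not new. Marden, Young and Pao \cite{marden} use it to maximize welfare in interdependent games. The work closest to our sufficient condition is that of Menon and Baras \cite{menon}. They add one-bit messages and prove asymptotic convergence in static games with exact payoffs, when the actual influences and the links together form a strongly connected graph. Regret bounds are known when every agent can broadcast a bit to all others \cite{kiremitci}, when collisions provide a known channel \cite{boursier}, and when a leader sees the total reward and its followers see its action \cite{kao}. In our setting the returns are noisy, any coupling may be arbitrarily weak or absent, and no agent need have access to the total reward. We also use elimination \cite{evendar}, batched exploration within the surviving policies \cite{qiao}, and barycentric spanners \cite{awerbuch}. The exponential bound is a combination lock of the kind used for partially observed problems \cite{krishna,kwon}. The effect of the information structure on a central learner is studied in \cite{altabaa}.

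Section \ref{sec model} gives the model and Section \ref{sec main} the classification. Sections \ref{sec alg} and \ref{sec tab} present the algorithm and its tabular version. Section \ref{sec lower} states the lower bounds and Section \ref{sec conc} concludes. The proofs are in Section \ref{sec proofs}.

\textbf{Notation}: All graphs $\cG_X=(\cV,\cE_X)$ are directed, with $\cV=\{1,\dots,N\}$. We set $\cI_j^X=\{i:(i,j)\in\cE_X\}\cup\{j\}$, $\cE_{SO}=\cE_S\cup\cE_O$ and $\cE_{SOR}=\cE_{SO}\cup\cE_R$. SCC means maximal strongly connected component. For $B\subseteq\cV$, $x_B=(x_i)_{i\in B}$ and $Z_B=\prod_{i\in B}Z_i$, with $Z_\varnothing=\{0\}$. Every finite set has a public order, to which the word ``first'' refers. $\TV$ is total variation distance, and $\tilde O$ hides logarithmic factors.

\section{Multi-Agent Reinforcement Learning}\label{sec model}

An episode has steps $t=0,\dots,H-1$ and starts from $s(0)\sim\mathcal D$. Agent $j$ has state $s_j\in\mathcal S_j$ and action $a_j\in\mathcal A_j$. Four graphs constrain the system.
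\begin{itemize}
\item The \emph{state graph} $\cG_S$: the next state of $j$ is drawn from $\mathcal P_j(\cdot\mid s_{\cI_j^S}(t),a_{\cI_j^S}(t))$.
\item The \emph{observation graph} $\cG_O$: agent $j$ sees $s_{\cI_j^O}(t)$ and draws $a_j(t)$ from $\pi_j(\cdot\mid t,s_{\cI_j^O}(t))$. Its policy $\pi_j$ belongs to a given finite class $\Pi_j$.
\item The \emph{reward graph} $\cG_R$: agent $j$ privately receives $r_j(t)=r_j(s_{\cI_j^R}(t),a_{\cI_j^R}(t))\in[0,1]$.
\item The \emph{communication graph} $\cG_C$: between episodes, messages can be relayed along its directed paths. We write $j\rightsquigarrow i$, and say that $i$ \emph{hears} $j$, if $i=j$ or $\cG_C$ has a path from $j$ to $i$.
\end{itemize}
Transitions and actions of different agents are drawn conditionally independently. An edge permits a dependence but does not guarantee one. For a discount factor $\gamma\in(0,1]$, define
\begin{equation}
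W_j=\frac1H\sum_{t=0}^{H-1}\gamma^tr_j(t)\in[0,1],\qquad J_j(\pi)=\mathbb E^\pi W_j,\qquad J=\sum_{j\in\cV}J_j,\qquad J^*=\max_{\pi\in\Pi_\cV}J(\pi).
\end{equation}

The graphs, spaces, policy classes, $H$, $\gamma$ and the number of episodes $K\ge2$ are public. The functions $\mathcal P_j,r_j$ and the law $\mathcal D$ are unknown. In a \emph{distributed algorithm}, agent $j$ chooses its policy $\pi_j^k\in\Pi_j$ for episode $k$ from its own past observations, actions, rewards and received messages. The regret is
\begin{equation}
\Reg(K)=\mathbb E\sum_{k=1}^K\big(J^*-J(\pi^k)\big).
\end{equation}
An instance is \emph{tabular of size $q$} if $|\mathcal S_j||\mathcal A_j|\le q$ for all $j$ and the initial states of the agents are independent. Its classes $\Pi_j$ may, for example, contain all deterministic policies.

\begin{example}\label{ex chain}
Let $N$ be odd. Odd agents are suppliers, each with two delivery schedules, and even agents are retailers. Retailer $j$ prefers the schedules of $j-1$ and $j+1$ either to agree or to differ. Its preference is unknown and may be weak compared with the noise in its return. Each retailer can send messages to its two suppliers, and there are no other links. Then $\cG_C$ has no path of length two, and the retailers receive no messages. Yet whether suppliers $1$ and $N$ should agree depends on the preference of every retailer.
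\end{example}

\section{Learning Graph and Communication Conditions}\label{sec main}

Let $\cI_j^{L+}$ be the set of agents that have a path in $\cG_{SO}$, possibly of length zero, to a member of $\cI_j^R$. The learning graph of \cite{jing} has the edge set $\cE_L=\{(j,i):i\in\cI_j^{L+}\}$. We consider a feedback condition and a condition that makes the dynamic couplings two-way:
\begin{align}
&j\rightsquigarrow i\quad\text{for every }(i,j)\in\cE_{SOR},\tag{F}\\
&i\rightsquigarrow j\quad\text{for every }(i,j)\in\cE_{SO}.\tag{T}
\end{align}
Part (i) of the next lemma is the observation behind the LVFs of \cite{jing}.

\begin{lemma}\label{le graph}
(i). $J_j(\pi)$ depends only on $\pi_{\cI_j^{L+}}$.

(ii). Condition (F) holds if and only if $j\rightsquigarrow i$ for every $(j,i)\in\cE_L$.
\end{lemma}

The following assumption is used only in part (ii) of the classification. It holds whenever observations are delivered over the communication network, and also when each agent observes only itself.

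\begin{assumption}\label{as obs}
$i\rightsquigarrow j$ for every $(i,j)\in\cE_O$.
\end{assumption}

\begin{theorem}\label{th main}
Fix any four graphs and any $\gamma\in(0,1]$.

(i). If (F) fails, every distributed algorithm has $\Reg(K)\ge\gamma K/4$ on some tabular instance. If (F) holds, there is a distributed algorithm with $\Reg(K)=\tilde O(\sqrt{MK})$ uniformly over all instances, where $M=\max_j|\Pi_{\cI_j^{L+}}|$.

(ii). Under (F) and Assumption \ref{as obs}, the following are equivalent:
\begin{itemize}
\item[(a)] $i\rightsquigarrow j$ for every $(i,j)\in\cE_S$;
\item[(b)] some distributed algorithm has $\Reg(K)\le\mathrm{poly}(q,H,\log K)\sqrt K$ on all tabular instances;
\item[(c)] for some $\alpha<1$, some distributed algorithm has $\Reg(K)\le\mathrm{poly}(q,H,\log K)K^\alpha$ on all tabular instances.
\end{itemize}
\end{theorem}

\begin{remark}(Direction of Information Flow)
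In team theory, tractability is associated with information that follows the direction of influence \cite{ho}. Condition (F) asks for the opposite direction. Condition (T) adds the classical direction, but only for the dynamics. Example \ref{ex chain} satisfies both, although every SCC of its communication graph is a single agent.
\end{remark}

\section{Distributed RL Based on Signalling Through Couplings}\label{sec alg}

Assume (F). The algorithm is described for general \emph{scopes} $U_j\subseteq\cV$ and \emph{label sets} $Z_i=\{0,\dots,|Z_i|-1\}$, so that Section \ref{sec tab} can reuse it. The scopes must have the following property.
\begin{itemize}
\item[(S)] $j\in U_j$, every member of $U_j$ hears $j$, and $J_j$ depends only on the policies of the SCCs of $\cG_C$ that meet $U_j$.
\end{itemize}
Put $m=\max_j|U_j|$ and $M=\max_j|Z_{U_j}|$. In this section we take $U_j=\cI_j^{L+}$ and $|Z_i|=|\Pi_i|$, so (S) follows from Lemma \ref{le graph}.

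\subsection{Clusters and Designs}

The algorithm runs in levels $\ell=1,2,\dots$. Let $\epsilon_\ell=2^{-\ell}$ and $n_\ell=\iota4^\ell$, where the positive integer $\iota$ is chosen below. An \emph{$\ell$-block} is a run of $n_\ell$ episodes in which no agent changes its policy. Level $\ell$ contains an $\ell$-block, so at most $L=\lceil\log_2K\rceil$ levels are started.

At the start of level $\ell$ the agents are partitioned into \emph{clusters} $B\in\cB^\ell$. Each has a nonempty \emph{active set} $Y_B^\ell\subseteq\Pi_B$, whose first element $\bar\pi_B^\ell$ is its \emph{default}. Write $Y^\ell=\prod_BY_B^\ell$ and $\bar\pi^\ell=(\bar\pi_B^\ell)_B$. Initially the clusters are the SCCs of $\cG_C$, and $Y_B^1=\Pi_B$.

For each agent $j$, a level-$\ell$ \emph{design} of $B$ consists of a map
\[
\sigma^\ell_{B,j}:Z_{U_j\cap B}\to Y_B^\ell\qquad\text{with}\qquad\sigma^\ell_{B,j}(0)=\bar\pi^\ell_B,
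\]
and real weights $c^\ell_{B,j}(\pi_B,y)$ that sum to one over $y\in Z_{U_j\cap B}$ for each $\pi_B\in Y_B^\ell$. For $y\in Z_{U_j}$, define
\begin{equation}
\sigma_j^\ell(y)=\big(\sigma^\ell_{B,j}(y_{U_j\cap B})\big)_{B\in\cB^\ell},\qquad
c_j^\ell(\pi,y)=\prod_{B\in\cB^\ell}c^\ell_{B,j}(\pi_B,y_{U_j\cap B}),\qquad
\nu_j^\ell(y)=J_j(\sigma_j^\ell(y)).
\end{equation}
Thus a public label $y$ names an active joint policy, and each cluster can play its part without knowing the other parts. The designs are \emph{$\chi$-accurate}, for $\chi\ge1$, if for all $j$ and $\pi\in Y^\ell$,
\begin{equation}\label{accurate}
\sum_y|c_j^\ell(\pi,y)|\le\chi,\qquad \Big|J_j(\pi)-\sum_yc_j^\ell(\pi,y)\nu_j^\ell(y)\Big|\le\chi\epsilon_\ell.
\end{equation}

In this section we use the \emph{enumerating design}. Identify $\Pi_i$ and $Z_i$ with the integers modulo $|\Pi_i|$. Give $\pi_B\in Y^\ell_B$ the label $(\pi_i-\bar\pi_i^\ell)_{i\in U_j\cap B}$. Let $\sigma^\ell_{B,j}(y)$ be the first active policy with label $y$, or the default if there is none. Let $c^\ell_{B,j}(\pi_B,y)$ be $1$ if $\pi_B$ has label $y$, and $0$ otherwise. By Lemma \ref{le graph}(i), this design is $1$-accurate.

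\subsection{Channels and Broadcasts}

For every $y\in Z_{U_j}$, the agents play $\sigma_j^\ell(y)$ for one $\ell$-block. Agent $j$ rounds its mean return to the nearest multiple of $\epsilon_\ell$ and obtains a \emph{table} $\hat\nu_j^\ell:Z_{U_j}\to[0,1]$.

Given $\Lambda\subseteq U_j$, a \emph{witness} for $i\in\Lambda$ is a pair $y^0,y^1\in Z_{U_j}$ that vanish outside $\Lambda$, differ only in coordinate $i$, and satisfy
\begin{equation}\label{witness}
\hat\nu_j^\ell(y^1)-\hat\nu_j^\ell(y^0)>3\epsilon_\ell.
\end{equation}
Start from $\Lambda=U_j$. As long as some $i\in\Lambda\setminus\{j\}$ has no witness, delete the first such $i$. The set that remains is the \emph{core} $\Lambda_j^\ell$. It contains $j$ and is determined by the table.

For $i\in\Lambda_j^\ell\setminus\{j\}$, the first witness defines a level-$\ell$ \emph{channel} from $i$ to $j$. Its \emph{senders} are the members of the cluster in $\cB^\ell$ that contains $i$, and its \emph{receiver} is $j$. To send a bit $e$, the agents play $\sigma_j^\ell(y^e)$ for one $\ell$-block. The receiver decides which of $\hat\nu_j^\ell(y^0)$ and $\hat\nu_j^\ell(y^1)$ is closer to its mean return. Two properties are immediate:
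\begin{itemize}
\item[(C1)] only the senders' policies depend on $e$;
\item[(C2)] every cluster in $\cB^\ell$ that misses $\Lambda_j^\ell$ plays its default.
\end{itemize}

Clusters change in only one way: for some $j$ and $\ell$, all current clusters that meet $\Lambda_j^\ell$ merge. Each cluster keeps a \emph{file}, held by all of its members. It contains the member list, those tables of members whose merges have been carried out, and any data stored when the designs were formed. The list and the tables take at most $N+NLM(L+1)\le3NML^2$ bits. Let $b\ge3NML^2$ be a public bound on the length of a file, and pad all transmitted strings to length $b$.

A \emph{move} in a cluster $C$ is either a message from one member to another member that hears it, or a channel defined by a table in the file of $C$. A \emph{route} from $o\in C$ is a list of at most $|C|-1$ moves with two properties. The senders of each move are among $o$ and the receivers of earlier moves, and the receivers cover $C\setminus\{o\}$. Lemma \ref{le route} below shows that routes exist.

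A \emph{broadcast} by $o$ during level $\ell$ has $N$ steps. Each step consists of $b$ $\ell'$-blocks for every $\ell'=1,\dots,\ell$. In step $h$ the cluster of $o$ passes the string along the $h$-th move of its route, if there is one. A level-$\ell'$ channel uses the $\ell'$-blocks of that step. In any $\ell'$-block, an agent whose cluster is not using a channel plays its part of $\bar\pi^{\ell'}$. By (C2), agents outside the cluster need not know the route.

\subsection{Distributed RL Design}

Let $y|\Lambda$ denote $y$ with its coordinates outside $\Lambda$ set to zero, and define
\begin{equation}\label{surrogate}
g_j^\ell(\pi)=\sum_{y\in Z_{U_j}}c_j^\ell(\pi,y)\,\hat\nu_j^\ell(y|\Lambda_j^\ell),\qquad\pi\in Y^\ell.
\end{equation}
The weights of a cluster that misses $\Lambda_j^\ell$ sum to one and drop out of (\ref{surrogate}). Hence, for $C\in\cB^{\ell+1}$, the function $G_C=\sum_{j\in C}g_j^\ell$ involves only the policies, designs and tables within $C$. Put
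\[
Y'_C=\prod_{B\in\cB^\ell,\,B\subseteq C}Y_B^\ell,\qquad\Gamma(C)=\{j:U_j\cap C\ne\varnothing\},\qquad\eta_\ell=3m\chi\epsilon_\ell.
\]
The new active set is
\begin{equation}\label{eliminate}
Y_C^{\ell+1}=\Big\{\pi_C\in Y'_C:\ G_C(\pi_C)\ge\max_{Y'_C}G_C-2\eta_\ell|\Gamma(C)|\Big\}.
\end{equation}

\begin{algorithm}[htbp]
\caption{Distributed Elimination with Signalling}\label{alg}
\textbf{Input}: Scopes, label sets and parameters $\iota,b,\chi$. The run stops after $K$ episodes.\\
\textbf{Output}: The default $\bar\pi^\ell$ of the last level started.
\begin{itemize}
\item[1.] \textbf{for} $\ell=1,2,\dots$ \textbf{do}
\item[2.] \quad Each cluster forms its level-$\ell$ designs.
\item[3.] \quad For each $j\in\cV$ and $y\in Z_{U_j}$, play $\sigma_j^\ell(y)$ for one $\ell$-block. Agent $j$ records $\hat\nu_j^\ell(y)$.
\item[4.] \quad \textbf{for} $j=1,\dots,N$ \textbf{do}
\item[5.] \qquad Agent $j$ sends $\hat\nu_j^\ell$ to $U_j$ over $\cG_C$. Each $i\in U_j$ in turn broadcasts it.
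\item[6.] \qquad For each $i\in U_j$, reserve $b$ $\ell$-blocks. If $i\in\Lambda_j^\ell\setminus\{j\}$, the file of the current cluster of $i$ is sent over the channel from $i$ to $j$. Otherwise $\bar\pi^\ell$ is played.
\item[7.] \qquad Agent $j$ combines these files, its own file and $\hat\nu_j^\ell$, and sends the result to $U_j$ over $\cG_C$. Each $i\in U_j$ in turn broadcasts it.
\item[8.] \qquad The current clusters that meet $\Lambda_j^\ell$ merge and adopt the combined file.
\item[9.] \quad \textbf{end for}
\item[10.] \quad Let $\cB^{\ell+1}$ be the current partition. Each cluster computes (\ref{eliminate}).
\item[11.] \textbf{end for}
\end{itemize}
\end{algorithm}

Algorithm \ref{alg} collects the steps. Line 2 may spend a public number $R$ of $\ell$-blocks, in which each cluster plays an active policy, and $NR$ broadcasts. The designs of $B$ must be determined by $Y_B^\ell$ and the data that $B$ stores in its file. The enumerating design has $R=0$ and stores nothing.

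The duration of every line is public, so the agents stay synchronized even if a bit is misread. An agent whose instructions become undefined plays its first policy.

\subsection{Regret Analysis}

The first two lemmas show that the agents can carry out the algorithm.

\begin{lemma}\label{le route}
The file of a cluster $C$ determines all clusters formed so far within $C$, together with their active sets and designs. It also determines a route from each $o\in C$.
\end{lemma}

Let $E_0$ be the event that, for all $j$, $\ell$ and completed $\ell$-blocks, the mean of $W_j$ over the block is within $\epsilon_\ell/2$ of $J_j(\pi)$, where $\pi$ is the policy played in the block.

\begin{lemma}\label{le execute}
$\mathbb P(E_0)\ge1-2NKe^{-\iota/2}$. On $E_0$, each agent executes Algorithm \ref{alg} correctly from its own information, every $\ell$-block uses a policy in $Y^\ell$, and $|\hat\nu_j^\ell-\nu_j^\ell|\le\epsilon_\ell$.
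\end{lemma}

The next lemma shows that every combination of active policies is nearly optimal, although different clusters never consult each other. This is why signalling is cheap.

\begin{lemma}\label{le gap}
Suppose that $E_0$ occurs and all designs formed are $\chi$-accurate. For every level $\ell$ that is started, $Y^\ell$ contains all optimal policies, and
\begin{equation}\label{gap}
J^*-J(\pi)\le24Nm^2\chi\epsilon_\ell\qquad\text{for all }\pi\in Y^\ell.
\end{equation}
\end{lemma}

\begin{lemma}\label{le regret}
Let $Q=(4m+2R)N^2b$. Under the hypotheses of Lemma \ref{le gap},
\begin{equation}\label{regret}
\sum_{k=1}^K\big(J^*-J(\pi^k)\big)\le68Nm^2\chi\sqrt{LQ\iota K}.
\end{equation}
The suboptimality of the output is at most $1/K$ times the right side.
\end{lemma}

\begin{theorem}\label{th general}
Assume (F), and let $m=\max_j|\cI_j^{L+}|$ and $M=\max_j|\Pi_{\cI_j^{L+}}|$. Run Algorithm \ref{alg} with the enumerating design, $\chi=1$, $b=3NML^2$ and $\iota=\lceil2\ln(2NK^2)\rceil$. For arbitrary state and action spaces,
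\begin{equation}
\Reg(K)\le236\,(Nm)^{5/2}\sqrt{ML^3\iota K}+N.
\end{equation}
\end{theorem}

\begin{remark}(Sample Complexity Analysis)
If each agent has at least two policies, then $m\le\log_2M$ and the bound is $\tilde O(N^{5/2}\sqrt{MK})$. The algorithm needs no shared randomness. Like the method of \cite{jing}, it uses the environment only through the returns $W_j$. The number of bits sent over $\cG_C$ is polynomial in $N$, $M$ and $\log K$.
\end{remark}

\begin{remark}(Continuous Parameters)
Suppose that agent $i$ has a parameter in $[0,1]^{d_i}$ and $J$ is Lipschitz in the parameters. Let $\bar d=\max_j\sum_{i\in\cI_j^{L+}}d_i$. Applying Theorem \ref{th general} to a grid of mesh $K^{-1/(\bar d+2)}$ gives regret $\tilde O(K^{(\bar d+1)/(\bar d+2)})$ against the globally best parameter. The exponent involves the local dimension $\bar d$ in place of $\sum_id_i$.
\end{remark}

\section{Distributed RL via Local Models}\label{sec tab}

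The quantity $M$ in Theorem \ref{th general} grows with the policy classes and with the lengths of the paths in $\cG_{SO}$. We now remove both dependencies for tabular instances under (F) and (T). Let $\Delta=\max_j\max\{|\cI_j^S|,|\cI_j^R|\}$.

Every edge of $\cG_{SO}$ now lies within an SCC of $\cG_C$. Different clusters therefore generate independent trajectories, and the law $\mathbb P_B^\pi$ of the trajectory of $B$ depends only on $\pi_B$. So (S) holds with $U_j=\cI_j^R$. We take $|Z_i|=Hq$, which gives $m\le\Delta$ and $M\le(Hq)^\Delta$. It may still happen that no agent can see or hear all the arguments of $r_j$. We therefore estimate only the dynamics, and use them to choose a few active policies whose values determine the rest.

\subsection{Local Model Design}

A \emph{row} of agent $k$ is either its initial distribution or a distribution $\mathcal P_k(\cdot\mid z)$, where $z$ is a value of $(s_{\cI_k^S},a_{\cI_k^S})$. There are at most $\rho=2Nq^\Delta$ rows in total, and an episode makes $H$ draws per agent. By (T), agent $k$ can count the visits to its rows and their outcomes. Set
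\begin{equation}\label{param}
R=\lfloor\rho\log_2(HK+1)\rfloor+1,\qquad\iota=\lceil2\ln(3\rho HK^3)\rceil,\qquad b=3NML^2+L\rho q\lceil\log_2(HK+1)\rceil.
\end{equation}

In line 2 all clusters reset their counts and simultaneously play $R$ $\ell$-blocks. Only these blocks are counted, and after each of them every agent in turn broadcasts its counts. Before a block, let $n(\omega)$ be the number of visits to row $\omega$. The \emph{empirical model} of $B$ replaces each of its rows by the empirical distribution, or by the uniform one if $n(\omega)=0$. Put
\[
w(\omega)=\min\big\{1,\sqrt{q\iota/n(\omega)}\big\},
\]
with $w(\omega)=1$ if $n(\omega)=0$. Let $\Phi\in[0,NH]$ be the sum of $w$ over the draws of $B$ in an episode. During the block, $B$ plays the first policy in $Y_B^\ell$ that maximizes the expectation of $\Phi$ in the empirical model.

A block is \emph{quiet} for $B$ if it visits each row $\omega$ of $B$ at most $n(\omega)$ times. The cluster stores in its file the counts it had just before its first quiet block. The last term of $b$ in (\ref{param}) accommodates these counts. Let $\hat{\mathbb P}_B^\pi$ be the trajectory law in the corresponding empirical model.

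\begin{lemma}\label{le model}
Let $\beta=5N^2H^2q^\Delta$. On $E_0$, every cluster has a quiet block whenever line 2 is completed. There is an event $E_1\subseteq E_0$ of probability at least $1-1/K$ on which, for every such level and cluster,
\begin{equation}
\TV(\mathbb P_B^\pi,\hat{\mathbb P}_B^\pi)\le\beta\epsilon_\ell\qquad\text{for all }\pi\in Y_B^\ell.
\end{equation}
\end{lemma}

\subsection{Distributed RL with Regret Analysis}

Suppose that $u=|U_j\cap B|\ge1$; otherwise the design is trivial. For $\pi\in Y_B^\ell$, let $\hat\phi_{B,j}(\pi)$ be the vector that lists, for $t=0,\dots,H-1$, the law of $(s_i(t),a_i(t))_{i\in U_j\cap B}$ under $\hat{\mathbb P}_B^\pi$. The vectors $\hat\phi_{B,j}(\pi)-\hat\phi_{B,j}(\bar\pi_B^\ell)$ span a space of dimension at most $H(q^u-1)\le|Z_{U_j\cap B}|-1$.

Choose among these vectors the first basis of largest absolute determinant. By Cramer's rule, each of the vectors has coefficients in $[-1,1]$ in this basis \cite{awerbuch}. Assign the policies of the basis to distinct nonzero labels, and use the coefficients as weights. Assign the default to all other labels. Unused nonzero labels get weight zero, and label $0$ gets the weight that makes the sum one. This \emph{spanning design} satisfies
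\begin{equation}\label{span}
\hat\phi_{B,j}(\pi)=\sum_yc^\ell_{B,j}(\pi,y)\,\hat\phi_{B,j}(\sigma^\ell_{B,j}(y)),\qquad\sum_y|c^\ell_{B,j}(\pi,y)|\le2|Z_{U_j\cap B}|.
\end{equation}

\begin{lemma}\label{le span}
On $E_1$, the spanning designs are $\chi$-accurate with $\chi=2^{m+1}mM\beta$.
\end{lemma}

\begin{theorem}\label{th tabular}
Assume (F) and (T). Run Algorithm \ref{alg} with the spanning design, the parameters (\ref{param}) and $\chi$ from Lemma \ref{le span}. On every tabular instance of size $q$,
\begin{equation}
\Reg(K)\le c_\Delta\,N^5(Hq)^{4\Delta}\sqrt{K\log^5(NHqK)},
\end{equation}
where $c_\Delta$ depends only on $\Delta$.
\end{theorem}

\begin{remark}(Optimality Analysis)
The benchmark is the best joint policy allowed by $\cG_O$ and the classes $\Pi_j$. No mixing, weak coupling or gradient domination is assumed. The bound does not depend on the sizes of the classes or on the number of agents in an LVF.
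\end{remark}

\section{Lower Bounds}\label{sec lower}

The following bounds allow shared randomness and messages of unlimited length.

\begin{theorem}\label{th lower}
Fix four graphs, $\gamma\in(0,1]$, $K$ and a distributed algorithm.

(i). If (F) fails, there is a tabular instance with $H=2$ and $q=6$ on which $\Reg(K)\ge\gamma K/4$.

(ii). For every $M\ge2$ there is an instance with $H=2$ and $\max_j|\Pi_{\cI_j^{L+}}|=M$ on which $\Reg(K)\ge\frac{\gamma}{48}\min\{K,\sqrt{MK}\}$. This holds even if $\cG_C$ is complete.

(iii). Suppose that $(i,j)\in\cE_S$ and that $j$ hears no agent $k$ with $i\in\cI_k^O$. For every prime $p$ and $H\ge3$, there is a tabular instance of size $q=Hp^3$ on which
\begin{equation}\label{exp}
\Reg(K)\ge\frac{\gamma^{H-1}}{24H}\min\Big\{K,\sqrt{p^{H-2}K}\Big\}.
\end{equation}
\end{theorem}

In the instance of part (iii), agent $i$ sees enough to identify the optimal policy of $j$ quickly. It has no link to $j$ and no action with which to signal. Its state influences $j$, but the influence is masked by fresh noise until the end of the episode.

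\section{Conclusions}\label{sec conc}

A globally optimal distributed policy can be learned on all instances exactly when the communication graph realizes the learning graph, and the regret is then of order $\sqrt K$ up to logarithms. Under Assumption \ref{as obs}, tabular problems have polynomial sample complexity exactly when the state couplings also have forward communication.

These results concern samples and information. The maximizations within a cluster can take exponential time, and the problem contains Max-Cut even when the model is known. The polynomial factors have not been optimized. For graphs that violate Assumption \ref{as obs}, Theorem \ref{th main}(i) and Theorem \ref{th lower} still apply, but we have not determined the exact boundary of polynomial learnability.

\section{Appendix A: Proofs of Lemmas and Theorems}\label{sec proofs}

{\it Proof of Lemma \ref{le graph}.} (i). The set $\cI_j^{L+}$ contains the in-neighbors in $\cG_{SO}$ of each of its members. The law of its states and actions is therefore determined by its own policies. It contains $\cI_j^R$, so these states and actions determine $W_j$.

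(ii). If $(i,j)\in\cE_{SOR}$, then $(j,i)\in\cE_L$. Conversely, if $(j,i)\in\cE_L$ and $i\ne j$, there is a path from $i$ to $j$ in $\cG_{SOR}$. Under (F) each of its edges is reversed by a communication path, so $j\rightsquigarrow i$. \QEDA

{\it Proof of Lemma \ref{le route}.} The initial clusters are public. A merge triggered by $j$ produces a cluster that contains $j$, so every merge within $C$ is determined by a table in the file of $C$. Designs are functions of active sets and stored data. Rule (\ref{eliminate}) uses only public quantities and the active sets, designs and tables within the cluster concerned. The history within $C$ can thus be recomputed from the file in chronological order.

We construct routes by induction along this history. In an initial cluster, $o$ sends a message to each other member. Now let $C$ result from merging $C_0,\dots,C_h$ through $\Lambda_j^\ell$, with $j\in C_0$. For $r\ge1$, let $i_r$ be the first member of $C_r\cap\Lambda_j^\ell$. It hears $j$ by (S).

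If $o\in C_0$, take the route of $C_0$ from $o$. Then, for each $r\ge1$, append a message from $j$ to $i_r$ and the route of $C_r$ from $i_r$.

If $o\in C_r$ with $r\ge1$, take the route of $C_r$ from $o$. Append the level-$\ell$ channel from $i_r$ to $j$. Its senders lie in $C_r$, so all of them have been reached. Append the route of $C_0$ from $j$, and treat the remaining clusters as before.

In both cases there are at most $\sum_{r=0}^h(|C_r|-1)+h=|C|-1$ moves. \QEDA

{\it Proof of Lemma \ref{le execute}.} Given the past, the returns of agent $j$ in a block are independent and identically distributed in $[0,1]$. By Hoeffding's inequality, their mean deviates by more than $\epsilon_\ell/2$ with probability at most $2e^{-n_\ell\epsilon_\ell^2/2}=2e^{-\iota/2}$. A union bound over $N$ agents and at most $K$ blocks gives the first claim.

Assume $E_0$. We argue by induction in time, with the hypothesis that all strings so far were received correctly and each agent holds the file of its current cluster. By Lemma \ref{le route}, each agent can then compute its own part of $\bar\pi^{\ell'}$ and of $\sigma_j^{\ell'}(y)$ for every design formed so far. So line 3 is executed correctly. Sampling and rounding each contribute at most $\epsilon_\ell/2$ to $|\hat\nu_j^\ell-\nu_j^\ell|$.

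Consider a level-$\ell'$ channel to an agent $j$, used to send a bit $e$. In a broadcast, the clusters of $\cB^{\ell'}$ that meet its core lie in the broadcasting cluster, and know the route and the witness from the file. In line 6, they know the core and the witness from line 5. In both cases the senders know $e$. By (C1) nobody else needs $e$, and by (C2) the remaining agents play correctly by playing their defaults. Hence exactly $\sigma_j^{\ell'}(y^e)$ is played.

The mean return of $j$ is then within $3\epsilon_{\ell'}/2$ of $\hat\nu_j^{\ell'}(y^e)$. By (\ref{witness}), the bit is decoded correctly. Thus all broadcasts and all transmissions in line 6 succeed. After line 7, every member of a cluster that meets $\Lambda_j^\ell\subseteq U_j$ holds the combined file, which preserves the hypothesis.

Finally, every $\ell'$-block uses $\bar\pi^{\ell'}$, some $\sigma_j^{\ell'}(y)$, or a product of active policies from line 2 of level $\ell'$. All of these lie in $Y^{\ell'}$. \QEDA

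{\it Proof of Lemma \ref{le gap}.} The claims hold for $\ell=1$, because $Y^1=\Pi_\cV$ and $0\le J\le N$. Assume that they hold for a completed level $\ell$.

When $i$ is deleted from $\Lambda$ in the construction of the core, it has no witness. Therefore
\[
\big|\hat\nu_j^\ell(y|\Lambda)-\hat\nu_j^\ell(y|(\Lambda\setminus\{i\}))\big|\le3\epsilon_\ell\qquad\text{for all }y.
\]
There are at most $m-1$ deletions, so $|\nu_j^\ell(y)-\hat\nu_j^\ell(y|\Lambda_j^\ell)|\le(3m-2)\epsilon_\ell$ by Lemma \ref{le execute}. With (\ref{accurate}) and (\ref{surrogate}) this gives
\begin{equation}\label{approx}
|J_j(\pi)-g_j^\ell(\pi)|\le\chi\epsilon_\ell+\chi(3m-2)\epsilon_\ell\le\eta_\ell\qquad\text{for all }\pi\in Y^\ell.
\end{equation}

Let $\pi^*$ be optimal and let $C\in\cB^{\ell+1}$. Obtain $\pi'\in Y^\ell$ from $\pi^*$ by replacing $\pi_C^*$ with a maximizer of $G_C$ on $Y'_C$. If $j\notin\Gamma(C)$, then $J_j(\pi^*)=J_j(\pi')$ by (S), since $C$ is a union of SCCs of $\cG_C$. If $j\notin C$, then $g_j^\ell(\pi^*)=g_j^\ell(\pi')$, since $\Lambda_j^\ell$ lies in the cluster of $j$. As $C\subseteq\Gamma(C)$, (\ref{approx}) yields
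\[
0\le J(\pi^*)-J(\pi')=\sum_{j\in\Gamma(C)}\big(J_j(\pi^*)-J_j(\pi')\big)\le G_C(\pi^*_C)-\max_{Y'_C}G_C+2\eta_\ell|\Gamma(C)|.
\]
So $\pi_C^*$ survives (\ref{eliminate}), and $\pi^*\in Y^{\ell+1}$.

Each scope meets at most $m$ clusters, so $\sum_C|\Gamma(C)|\le Nm$. For $\pi\in Y^{\ell+1}$, (\ref{approx}) and (\ref{eliminate}) give
\[
J^*-J(\pi)\le2N\eta_\ell+\sum_{C\in\cB^{\ell+1}}\big(G_C(\pi_C^*)-G_C(\pi_C)\big)\le4Nm\eta_\ell=24Nm^2\chi\epsilon_{\ell+1}.
\]
This completes the induction. \QEDA

{\it Proof of Lemma \ref{le regret}.} A level has at most $2Nm+NR$ broadcasts, and each contains at most $Nb$ $\ell$-blocks for any given $\ell$. Lines 2, 3 and 6 use at most $R+NM+Nmb$ other blocks. Since $NM\le b$, a level contains at most $Q$ $\ell$-blocks for each $\ell$. The whole run contains at most $LQ$.

Put $D=24Nm^2\chi$. By Lemmas \ref{le execute} and \ref{le gap}, each episode of an $\ell$-block loses at most $D\epsilon_\ell$. For any $\epsilon>0$, the total loss is therefore at most
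\[
D\epsilon K+\sum_{\ell:\,\epsilon_\ell>\epsilon}LQn_\ell D\epsilon_\ell\le D\epsilon K+\frac{2DLQ\iota}{\epsilon}.
\]
Taking $\epsilon=\sqrt{2LQ\iota/K}$ gives (\ref{regret}), as $48\sqrt2<68$.

If $\ell$ is the last level started, then $K\le LQ\sum_{\ell'\le\ell}n_{\ell'}\le2LQ\iota/\epsilon_\ell^2$. So $\epsilon_\ell\le\epsilon$, and (\ref{gap}) gives the claim about the output. \QEDA

{\it Proof of Theorem \ref{th general}.} By Lemma \ref{le execute}, $E_0$ fails with probability at most $1/K$. The total loss never exceeds $NK$, so this contributes at most $N$. On $E_0$, apply Lemma \ref{le regret} with $\chi=1$ and $Q=12mN^3ML^2$, and note that $68\sqrt{12}<236$. \QEDA

{\it Proof of Lemma \ref{le model}.} A block that is not quiet at least doubles $n(\omega)+1$ for some row $\omega$. Since $n(\omega)\le HK$, there are at most $\rho\log_2(HK+1)<R$ such blocks. So a quiet block exists.

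Let $E_1$ be the intersection of $E_0$ with the following two events.

First, for each level and row, regard the counted draws as successive terms of an independent sequence generated in advance. We require that, for every $1\le n\le HK$, the empirical law of the first $n$ terms is within $\sqrt{q\iota/n}$ of the row in total variation. Apply Hoeffding's inequality to each of the at most $2^q$ sets of outcomes. Each requirement fails with probability at most $2^qe^{-2q\iota}\le e^{-\iota}$, and there are at most $L\rho HK\le\rho HK^2$ of them.

Second, consider a counted block that starts before any inequality defining $E_0$ has failed. For each cluster, the function $\Phi$ and the policy $\pi'$ played are determined by the past. We require that $\mathbb E^{\pi'}\Phi$ exceeds the block mean of $\Phi$ by at most $NH\epsilon_\ell$. Each requirement fails with conditional probability at most $e^{-2\iota}$, and there are at most $NK$ of them.

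The total failure probability is at most $(3N+\rho H)K^2e^{-\iota/2}\le3\rho HK^2e^{-\iota/2}\le1/K$.

Assume $E_1$ and consider the first quiet block of $B$. Write $\hat{\mathbb E}$ for expectation in its empirical model. Each empirical row $\omega$ is within $w(\omega)$ of the true row. Run the two models under the same policy $\pi$, with identical actions and maximally coupled draws as long as they agree. Given agreement so far, a draw from row $\omega$ disagrees with probability at most $w(\omega)$. Until the first disagreement the two models visit the same rows. Summing over the draws gives
\begin{equation}\label{simulation}
\TV(\mathbb P_B^\pi,\hat{\mathbb P}_B^\pi)\le\min\{\mathbb E^\pi\Phi,\ \hat{\mathbb E}^\pi\Phi\}.
\end{equation}
Let $\pi'$ be the policy played in the block. For any $\pi\in Y_B^\ell$, the choice of $\pi'$ and two uses of (\ref{simulation}) give
\[
\TV(\mathbb P_B^\pi,\hat{\mathbb P}_B^\pi)\le\hat{\mathbb E}^{\pi'}\Phi\le\mathbb E^{\pi'}\Phi+NH\,\TV(\mathbb P_B^{\pi'},\hat{\mathbb P}_B^{\pi'})\le2NH\,\mathbb E^{\pi'}\Phi.
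\]
Let $v(\omega)\le n(\omega)$ be the number of visits to $\omega$ in the block. Since $\sum_\omega v(\omega)\le NHn_\ell$, the Cauchy--Schwarz inequality bounds the block mean of $\Phi$ by
\[
\frac1{n_\ell}\sum_\omega v(\omega)w(\omega)\le\frac{\sqrt{q\iota}}{n_\ell}\sum_\omega\sqrt{v(\omega)}\le\sqrt{\frac{q\iota\rho NH}{n_\ell}}=\sqrt{q\rho NH}\,\epsilon_\ell.
\]
The total variation distance is thus at most $2NH(\sqrt{q\rho NH}+NH)\epsilon_\ell\le\beta\epsilon_\ell$. \QEDA

{\it Proof of Lemma \ref{le span}.} At most $m$ clusters meet $U_j$, so (\ref{span}) gives $\sum_y|c_j^\ell(\pi,y)|\le2^mM\le\chi$.

For the analysis only, let $\hat J_j(\pi)$ be the expected return with the true function $r_j$ when the clusters evolve independently with laws $\hat{\mathbb P}_B^{\pi_B}$. By Lemma \ref{le model}, $|J_j-\hat J_j|\le m\beta\epsilon_\ell$ on $Y^\ell$. With $z$ ranging over the states and actions of $U_j$, we have
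\[
\hat J_j(\pi)=\frac1H\sum_{t=0}^{H-1}\gamma^t\sum_zr_j(z)\prod_{B:\,B\cap U_j\ne\varnothing}\hat\phi_{B,j}(\pi_B)(t,z_{U_j\cap B}).
\]
This is linear in each vector $\hat\phi_{B,j}(\pi_B)$. Substituting (\ref{span}) gives $\hat J_j(\pi)=\sum_yc_j^\ell(\pi,y)\hat J_j(\sigma_j^\ell(y))$. All policies in this identity lie in $Y^\ell$. Replacing $\hat J_j$ by $J_j$ on both sides causes an error of at most $(1+2^mM)m\beta\epsilon_\ell\le\chi\epsilon_\ell$. \QEDA

{\it Proof of Theorem \ref{th tabular}.} The complement of $E_1$ contributes at most $N$. On $E_1$, Lemmas \ref{le span} and \ref{le regret} apply. Let $\lambda=\log_2(NHqK)$. Up to factors that depend only on $\Delta$,
\[
L,\iota\lesssim\lambda,\qquad R\lesssim Nq^\Delta\lambda,\qquad b\lesssim NH^\Delta q^{\Delta+1}\lambda^2,\qquad
Q\lesssim N^4H^\Delta q^{2\Delta+1}\lambda^3,\qquad\chi\lesssim N^2H^{\Delta+2}q^{2\Delta}.
\]
So the right side of (\ref{regret}) is at most a constant times $N^5H^{3\Delta/2+2}q^{3\Delta+1/2}\sqrt{K\lambda^5}$. The exponents of $H$ and $q$ are at most $4\Delta$. \QEDA

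{\it Proof of Theorem \ref{th lower}.} In each construction, spaces that are not mentioned are singletons and rewards that are not mentioned are zero.

(i). Choose $(i,j)\in\cE_{SOR}$ such that $i$ does not hear $j$. Let $\xi\in\{0,1\}$ be unknown. Let $\mathcal A_i=\{0,1\}$, and let $\Pi_i$ consist of the two constant policies. Use one of the following, according to the type of the edge.
\begin{itemize}
\item For a reward edge, let $r_j=\mathbf 1[a_i=\xi]$.
\item For a state edge, let $s_j(0)=\bot$, $s_j(1)=a_i(0)$ and $r_j=\mathbf 1[s_j=\xi]$.
\item For an observation edge, let $s_i(0)=\bot$, $s_i(1)=a_i(0)$ and $r_j=\mathbf 1[a_j=\xi]$. Let $\Pi_j$ consist of the single policy $a_j=s_i$.
\end{itemize}
In each case all states and actions are determined by $\pi_i$, and $\xi$ enters only the reward of $j$. The set of agents that $i$ hears does not contain $j$ and receives no message from outside. By induction over the episodes, the joint history of this set has the same law for both values of $\xi$. A wrong choice of $\pi_i$ loses at least $\gamma/2$. The two regrets therefore sum to at least $\gamma K/2$.

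For the other parts we recall the bandit argument of \cite{auer}. Take $A\ge2$ Bernoulli arms and $\epsilon=\frac16\min\{1,\sqrt{A/K}\}$. Under $\mathbb P_\xi$, arm $\xi$ has mean $\frac12+\epsilon$ and the others have mean $\frac12$. Under $\mathbb P_\circ$, all means are $\frac12$. Let $T_\xi$ count the pulls of $\xi$ in $K$ rounds. The relative entropy of $\mathbb P_\circ$ with respect to $\mathbb P_\xi$ is
\[
-\tfrac12\ln(1-4\epsilon^2)\,\mathbb E_\circ T_\xi\le4\epsilon^2\,\mathbb E_\circ T_\xi.
\]
Pinsker's inequality gives $\mathbb E_\xi T_\xi\le\mathbb E_\circ T_\xi+K\epsilon\sqrt{2\mathbb E_\circ T_\xi}$. By concavity, the average of the right side over $\xi$ is at most $K/A+K\epsilon\sqrt{2K/A}\le3K/4$. So for every bandit algorithm there is a $\xi$ with
\begin{equation}\label{bandit}
\epsilon\,\mathbb E_\xi[K-T_\xi]\ge\tfrac1{24}\min\{K,\sqrt{AK}\}.
\end{equation}

(ii). Give one agent $A=M$ actions and the $M$ constant policies. Its state starts at $0$, its next state is a draw from the chosen arm, and its reward equals its state. A wrong arm loses $\gamma\epsilon/2$, so (\ref{bandit}) gives the claim.

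(iii). Let $n=H-2$ and $A=p^n$, and let $\xi=(\xi_0,\dots,\xi_{n-1})\in\mathbb F_p^n$ be unknown. Agent $i$ has a single action and the state $s_i(t)=(t,u_t,v_t,h_t)$, where $u_t$ and $v_t$ are fresh independent uniform elements of $\mathbb F_p$. Agent $j$ has actions in $\mathbb F_p$ and the state $s_j(t)=(t,x_t)$. Let $\Pi_j$ contain all deterministic policies. Set $h_0=x_0=0$ and, for $t<n$,
\begin{equation}
h_{t+1}=h_t+\xi_tu_t+v_t,\qquad x_{t+1}=x_t+a_j(t)u_t+v_t.
\end{equation}
Set $h_{n+1}=0$. The last value $x_{n+1}\in\{0,1\}$ is Bernoulli, with mean $\frac12+\epsilon$ if $x_n=h_n$ and mean $\frac12-\frac{\epsilon}{p-1}$ otherwise. Let $r_j=\mathbf 1[s_j=(n+1,1)]$. This instance is tabular of size $Hp^3$, and its only coupling is the state edge $(i,j)$.

Agent $j$ hears itself, so by hypothesis it does not observe $s_i$. Condition on $u=(u_0,\dots,u_{n-1})$ and on the trajectory of $j$ up to time $t<n$. Because $v_t$ is fresh, $x_{t+1}$ is uniform. Hence the trajectory of $j$ up to time $n$ is independent of $u$, and its law does not depend on $\xi$.

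Let $a=(a_j(0),\dots,a_j(n-1))$. Then $x_n-h_n=\langle a-\xi,u\rangle$. Given the trajectory of $j$ up to time $n$, this is zero if $a=\xi$ and uniform on $\mathbb F_p$ otherwise. So $x_{n+1}$ is conditionally Bernoulli with mean $\frac12+\epsilon\mathbf 1[a=\xi]$, and
\[
J^*-J(\pi)=\frac{\gamma^{H-1}}{H}\,\epsilon\,\mathbb P^\pi(a\ne\xi).
\]

The agents that $j$ hears receive no message from outside their set, and none of them observes $s_i$. All that they see of the environment is a function of the trajectory of $j$. A bandit algorithm can therefore simulate them. In each episode it draws $x_1,\dots,x_n$ uniformly, computes $a$ from the policy of $j$, pulls arm $a$, and uses the outcome as $x_{n+1}$. Now (\ref{bandit}) gives (\ref{exp}). \QEDA

{\it Proof of Theorem \ref{th main}.} Part (i) follows from Theorem \ref{th lower}(i) and Theorem \ref{th general}.

For part (ii), statement (a) and Assumption \ref{as obs} give (T), so Theorem \ref{th tabular} gives (b). Clearly (b) implies (c).

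Suppose that (a) fails at $(i,j)\in\cE_S$. If $j$ heard an agent $k$ with $i\in\cI_k^O$, then Assumption \ref{as obs} would give $i\rightsquigarrow k\rightsquigarrow j$. So Theorem \ref{th lower}(iii) applies. Given $\alpha<1$, fix a prime $p$ with $\gamma p^{1-\alpha}\ge2$ and take $K=p^{H-2}$. Then (\ref{exp}) gives
\[
\frac{\Reg(K)}{K^\alpha}\ge\frac{\gamma\,2^{H-2}}{24H},
\]
while $q$ and $\log K$ are $O(H)$. Letting $H$ grow shows that (c) fails. \QEDA

\begin{thebibliography}{99}

\bibitem{kar} S.~Kar, J.~M.~F. Moura, and H.~V. Poor, ``QD-learning: A collaborative distributed strategy for multi-agent reinforcement learning through consensus + innovations,'' \emph{IEEE Trans. Signal Process.}, vol.~61, no.~7, 2013.

\bibitem{zhang18} K.~Zhang, Z.~Yang, H.~Liu, T.~Zhang, and T.~Ba\c{s}ar, ``Fully decentralized multi-agent reinforcement learning with networked agents,'' in \emph{ICML}, 2018.

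\bibitem{tang} Y.~Tang, Z.~Ren, and N.~Li, ``Zeroth-order feedback optimization for cooperative multi-agent systems,'' arXiv:2011.09728.

\bibitem{jing} G.~Jing, H.~Bai, J.~George, A.~Chakrabortty, and P.~K. Sharma, ``Distributed multi-agent reinforcement learning based on graph-induced local value functions,'' arXiv:2202.13046.

\bibitem{jingacc} G.~Jing, H.~Bai, J.~George, A.~Chakrabortty, and P.~K. Sharma, ``Distributed cooperative multi-agent reinforcement learning with directed coordination graph,'' in \emph{American Control Conference}, 2022, arXiv:2201.04962.

\bibitem{syed} S.~P.~Q. Syed and H.~Bai, ``Structured cooperative multi-agent reinforcement learning: a Bayesian network perspective,'' arXiv:2510.09937.

\bibitem{le} B.~G. Le and V.~C. Ta, ``Explicit credit assignment through local rewards and dependence graphs in multi-agent reinforcement learning,'' arXiv:2601.21523.

\bibitem{jin} T.~Jin, H.-L. Hsu, W.~Chang, and P.~Xu, ``Finite-time frequentist regret bounds of multi-agent Thompson sampling on sparse hypergraphs,'' arXiv:2312.15549.

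\bibitem{jamshidi} F.~Jamshidi, M.~Shahverdikondori, and N.~Kiyavash, ``Graph-dependent regret bounds in multi-armed bandits with interference,'' arXiv:2503.07555.

\bibitem{osband} I.~Osband and B.~Van Roy, ``Near-optimal reinforcement learning in factored MDPs,'' in \emph{NeurIPS}, 2014.

\bibitem{qu} G.~Qu, A.~Wierman, and N.~Li, ``Scalable reinforcement learning of localized policies for multi-agent networked systems,'' in \emph{Learning for Dynamics and Control}, 2020.

\bibitem{zhang23} Y.~Zhang, G.~Qu, P.~Xu, Y.~Lin, Z.~Chen, and A.~Wierman, ``Global convergence of localized policy iteration in networked multi-agent reinforcement learning,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~7, no.~1, 2023.

\bibitem{marden} J.~R. Marden, H.~P. Young, and L.~Y. Pao, ``Achieving Pareto optimality through distributed learning,'' \emph{SIAM J. Control Optim.}, vol.~52, no.~5, 2014.

\bibitem{menon} A.~Menon and J.~S. Baras, ``A distributed learning algorithm with bit-valued communications for multi-agent welfare optimization,'' in \emph{IEEE Conference on Decision and Control}, 2013.

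\bibitem{kiremitci} S.~T. Kiremitci, A.~S. Donmez, and M.~O. Sayin, ``Achieving Pareto optimality in games via single-bit feedback,'' arXiv:2509.25921.

\bibitem{boursier} E.~Boursier and V.~Perchet, ``SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits,'' in \emph{NeurIPS}, 2019.

\bibitem{kao} H.~Kao, C.-Y. Wei, and V.~Subramanian, ``Decentralized cooperative reinforcement learning with hierarchical information structure,'' in \emph{ALT}, 2022, arXiv:2111.00781.

\bibitem{evendar} E.~Even-Dar, S.~Mannor, and Y.~Mansour, ``Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems,'' \emph{J. Mach. Learn. Res.}, vol.~7, 2006.

\bibitem{qiao} D.~Qiao, M.~Yin, M.~Min, and Y.-X. Wang, ``Sample-efficient reinforcement learning with $\log\log(T)$ switching cost,'' in \emph{ICML}, 2022.

\bibitem{awerbuch} B.~Awerbuch and R.~Kleinberg, ``Online linear optimization and adaptive routing,'' \emph{J. Comput. Syst. Sci.}, vol.~74, no.~1, 2008.

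\bibitem{krishna} A.~Krishnamurthy, A.~Agarwal, and J.~Langford, ``PAC reinforcement learning with rich observations,'' in \emph{NeurIPS}, 2016.

\bibitem{kwon} J.~Kwon, Y.~Efroni, C.~Caramanis, and S.~Mannor, ``RL for latent MDPs: Regret guarantees and a lower bound,'' in \emph{NeurIPS}, 2021.

\bibitem{altabaa} A.~Altabaa and Z.~Yang, ``On the role of information structure in reinforcement learning for partially-observable sequential teams and games,'' in \emph{NeurIPS}, 2024, arXiv:2403.00993.

\bibitem{ho} Y.-C. Ho and K.-C. Chu, ``Team decision theory and information structures in optimal control problems, Part I,'' \emph{IEEE Trans. Autom. Control}, vol.~17, no.~1, 1972.

\bibitem{auer} P.~Auer, N.~Cesa-Bianchi, Y.~Freund, and R.~E. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, vol.~32, no.~1, 2002.

\end{thebibliography}
\end{document}
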